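\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ucal}{\mathcal{U}}

\title{Agnostic $Q$-learning in Deterministic Systems Is Not Strongly Polynomial: Tight Bounds on the Dependence on the Optimality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a deterministic system with horizon $H$ and optimality gap $\rho$, whose optimal $Q$-function is within $\delta$ of a $d$-dimensional linear function. Du, Lee, Mahajan and Wang showed that $O(d\log(1/\rho))$ trajectories suffice to find an optimal policy if $\delta$ is somewhat smaller than $\rho/\sqrt d$. For $\delta=0$, $O(d)$ trajectories suffice whatever the gap. We show that the factor $\log(1/\rho)$ can be neither removed nor traded for a polynomial in $d$ and $H$.
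\begin{enumerate}
\item The bound $d\log(1/\rho)$ is nearly optimal even when $\log(1/\rho)$ is exponentially larger than $d$ and $H$. For example, $2^{d^{1/5}}$ trajectories can be necessary with $H=d$, with $O(d^{1/5})$ actions, and with $\delta/\rho=2^{-d^{1/5}}$.
\item If $\delta=\rho/d^k$ with $1\le k\le H$, and $d$ is at least a fixed polynomial in $H$, the best sample complexity bound that does not depend on $\rho$ is $\exp\Theta\big(\log d+\frac Hk\log 2k\big)$.
\end{enumerate}
With a generative model, $O(dH)$ rollouts suffice in both cases. We also extend the lower bound to exactly linear optimal $Q$-functions with stochastic rewards.
\end{abstract}

\section{Introduction}

Deterministic systems are the simplest setting in which one can ask whether a good representation of the optimal $Q$-function makes exploration easy. If $Q^*$ is exactly linear in $d$ known features, it does: Wen and Van Roy~\cite{wen} find an optimal policy with $O(d)$ trajectories. Their bound depends on no numerical parameter of the system. Borrowing a term from optimization, we call a sample complexity bound \emph{strongly polynomial} if it is a polynomial in $d$, the horizon $H$ and the number of actions alone.

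In the agnostic setting, $Q^*$ is only within $\delta$ of a linear function. Du, Lee, Mahajan and Wang~\cite{dlmw} related the difficulty of this problem to the ratio between $\delta$ and the optimality gap $\rho$. Their Theorem~4.1 gives an optimal policy after $O(d\log(1/\rho))$ trajectories provided that
\begin{equation}\label{eq:source}
\rho\ge 4\delta\Big(\sqrt{2d\log(16/\rho^2)}+1\Big),
\end{equation}
and they show that the factor $\sqrt d$ here is essentially necessary.

Their bound is not strongly polynomial. The factor $\log(1/\rho)$ comes from a determinant argument, and it measures the gap against the norm of the parameter vector, which is set to one as a normalization. There are reasons to suspect that it is an artifact. It is absent when $\delta=0$, when $H=1$, and when the agent has a generative model (Remark~\ref{rmk:gen}). In this paper we ask whether a small ratio $\delta/\rho$ is by itself enough for polynomial sample complexity.

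\subsection{Our Contributions}

Our main result is that it is not, even when the ratio is exponentially small.

\begin{theorem}[Informal version of Theorem~\ref{thm:few}]\label{thm:inf1}
Let $\Lambda$ be the logarithm of the largest of $d$, $\rho/\delta$ and $\log(1/\rho)$. Suppose $d$, $H$ and $\log(1/\rho)$ are at least $\Lambda^5$. Then there is a family of deterministic systems with $O(\Lambda)$ actions on which every algorithm needs $\Omega(d\log(1/\rho)/\Lambda^3)$ trajectories.
\end{theorem}

Take $d=H=\Lambda^5$ and $\rho/\delta=\log(1/\rho)=2^\Lambda$. Then~\eqref{eq:source} holds with room to spare, and the lower bound is at least $2^{d^{1/5}}$. Thus the sample complexity in~\cite{dlmw} is nearly optimal, and no strongly polynomial bound holds under its hypothesis.

We next determine how small the ratio must be before the dependence on $\rho$ can be dropped.

\begin{theorem}[Informal version of Theorems~\ref{thm:many} and~\ref{thm:free}]\label{thm:inf2}
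Let $1\le k\le H$ and $d\ge(200H)^{16}$, and allow any finite action space. The worst case over $\rho$ of the sample complexity at $\delta=\rho/d^k$ is
\[
\exp\Theta\Big(\log d+\frac Hk\log 2k\Big).
\]
\end{theorem}

For example, $\delta=\rho/d^{100}$ still forces $2^{\Omega(H)}$ trajectories. If $d$ is polynomial in $H$, a polynomial bound independent of $\rho$ exists exactly when $k=\Omega(H)$. Up to the constant in the exponent, this is the accuracy at which plain value iteration already works, although it amplifies errors by $\sqrt d$ at every level.

We also show that $\rho\ge16\sqrt d\,\delta$ suffices in place of~\eqref{eq:source}, with $O(d\log(d/\rho))$ trajectories (Theorem~\ref{thm:log}). It follows that any exponential lower bound in this regime must use a doubly exponentially small gap, as ours does. In the instances behind Theorem~\ref{thm:inf2}, the gap is small only in comparison with the norm bound: it is an $\Omega(1/H)$ fraction of the range of $Q^*$ over the reachable states.

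Finally, reward noise can take the place of approximation error. Without a norm bound, $H^{\Omega(\sqrt H)}$ trajectories can be necessary even if $Q^*$ is exactly linear, the transitions are deterministic, and the gap and the noise variance are both constants (Proposition~\ref{prop:noise}).

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:many} presents the construction for large action spaces, where it is simplest. Section~\ref{sec:few} reduces the number of actions. Section~\ref{sec:upper} gives the matching algorithms, and Section~\ref{sec:conclusion} concludes. The appendices contain the extension to stochastic rewards and the deferred proofs.

\section{Related Work}\label{sec:related}

Du, Kakade, Wang and Yang~\cite{dkwy} proved that approximation error can make reinforcement learning exponentially hard. Their construction and its variants~\cite{lsw,dlmw} need $\delta/\rho$ to be at least of order $1/\sqrt d$. Our lower bounds hold far below this threshold.

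Weisz, Amortila and Szepesv\'ari~\cite{was} proved an exponential lower bound for exactly linear $Q^*$ with stochastic rewards. Weisz, Szepesv\'ari and Gy\"orgy~\cite{wsg} obtained one with polynomially many actions. These are the closest constructions to ours, and we take one device from each. From~\cite{was} we take the idea that every wrong guess of a hidden vector multiplies a value by a small factor. From~\cite{wsg} we take the idea of entering a guess one coordinate at a time and forcing it to differ from the previous guess in a quarter of the coordinates. In both papers the gaps shrink together with the values. Their bounds also hold against a generative model, which is impossible in our regime. Our construction keeps the gap from shrinking, and obtains its hardness by forcing the agent to learn exponentially many independent secrets in a fixed order.

Wang, Wang and Kakade~\cite{wwk} proved an exponential lower bound with a constant gap. It relies on stochastic transitions, and polynomial bounds return if the agent may revisit states~\cite{li}. In a deterministic system every visited state can be revisited, so our lower bounds also hold for local access to a simulator in the sense of~\cite{yin}. Local access was separated from a generative model in~\cite{wsg}, under a different realizability assumption and without a gap.

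Storing many bits in the digits of one real parameter is a classical device; see, e.g.,~\cite{bmm}. In online linear regression, Chen, Qian, Rakhlin and Zhivotovskiy~\cite{cqrz} recently showed that in dimension at least two, no sublinear regret bound is uniform over the scales of the covariates and the parameter. There an adversary chooses the order of the examples. Here the system and its initial state are fixed, and the agent chooses what to look at.

Our algorithms use standard facts about spanners and optimal designs~\cite{ak,bmv}. The first is a variant of the algorithm of~\cite{dlmw}. The second combines the recursion of~\cite{dlmw} with value iteration on optimal designs, as analyzed in~\cite{was}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Let $[n]=\{1,\dots,n\}$. Logarithms are to base $2$, and $e_i$ is the $i$-th standard basis vector. For a polynomial $h$, $\|h\|_1$ is the sum of the absolute values of its coefficients. Throughout, $K=\rho/\delta$.

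\subsection{Deterministic Systems and the Optimality Gap}
We use the model of~\cite{dlmw}. A deterministic system has a finite state space $\Scal$ divided into levels $\Scal_1,\dots,\Scal_H$, a finite action space $\Acal$, a fixed initial state $s_1$, a transition function $P$ and a reward function $r$. The total reward along any path lies in $[0,1]$. We write $Q^*(s,a)$ for the largest total reward obtainable by starting with action $a$ at state $s$, and $V^*(s)=\max_aQ^*(s,a)$.

A function on $\Acal$ \emph{has gap $\rho$} if each of its values either equals its maximum or is smaller by at least $\rho$. The system has gap $\rho$ if $Q^*(s,\cdot)$ has gap $\rho$ for every $s\in\Scal$.

\subsection{Function Approximation and Sample Complexity}
\begin{definition}
Let $0<\delta\le\rho\le1$. A \emph{$(d,H,\rho,\delta)$-instance} is a deterministic system with horizon $H$ and gap $\rho$, together with features $\phi:\Scal\times\Acal\to\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, such that for some $\theta$ with $\|\theta\|_2\le1$,
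\[
|Q^*(s,a)-\theta^\top\phi(s,a)|\le\delta\qquad\text{for all }(s,a)\in\Scal\times\Acal.
\]
\end{definition}

The agent knows $\Scal$, $\Acal$, the whole map $\phi$ and the four parameters. It learns about $P$ and $r$ by sampling trajectories from $s_1$. Let $\SC(d,H,\rho,\delta)$ be the least $n$ such that some randomized algorithm, using at most $n$ trajectories, returns a policy of value $V^*(s_1)$ with probability at least $2/3$ on every instance.

Consider $d$ actions at $s_1$ with features $e_1,\dots,e_d$, where a random one pays $\rho$ and all other rewards are zero. Here $n$ trajectories succeed with probability at most $(n+1)/d$. Hence
\begin{equation}\label{eq:trivial}
\SC(d,H,\rho,\delta)\ge d/2\qquad\text{for }d\ge6.
\end{equation}

\section{Lower Bound for Large Action Spaces}\label{sec:many}

\subsection{Construction and High-level Intuition}

\paragraph{Storing many secrets in one parameter.}
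Suppose $\theta=\sum_jB^{-j}u_j$ for a large base $B$. A state that knows $u_1,\dots,u_{j-1}$ can have features that subtract these digits and magnify $u_j$. The later digits then fall below the approximation error. So the same coordinates can be reused for many secrets, at the price that a state which uses one digit reveals all the earlier ones. We make this precise as follows.

A \emph{game} has a finite set of secrets $\omega$, a finite action set, and a finite set of positions divided into $H$ levels, with a fixed initial position. Under each secret, an action at a reachable position either leads to a position in the next level or ends the episode with a real payment. It always ends the episode at level $H$. There are no other rewards. We write $Q^*_\omega$ and $V^*_\omega$ for the optimal values.

\begin{definition}
Let $G,J\ge1$ and $0<\epsilon\le1/2$. Suppose every position $s$ has an \emph{address} $(t,j)\in\{0,\dots,D\}\times[T]$, and each address holds a \emph{digit} $u_{t,j}(\omega)$ from a set $\Ucal_t\subseteq\{-1,0,1\}^{n_t}$ of size at most $J$. The game is \emph{$(G,J,\epsilon)$-scored} if there are vectors $\psi(s,a)$, independent of $\omega$ and with $\|\psi(s,a)\|_1\le G$, whose \emph{scores} $U_\omega(s,a)=\psi(s,a)^\top u_{t,j}(\omega)$ satisfy the following for every $\omega$.
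\begin{enumerate}
\item[(G1)] At every position $s$, reachable under $\omega$ or not, $U_\omega(s,\cdot)$ has gap $2$.
\item[(G2)] At every position $s$ reachable under $\omega$, we have $|Q^*_\omega(s,a)-U_\omega(s,a)|\le\epsilon$ for all $a$, and all maximizers of $U_\omega(s,\cdot)$ have the same value of $Q^*_\omega$.
\end{enumerate}
The \emph{dimension} of the game is $1+\sum_t(n_t+1)$.
\end{definition}

At reachable positions, these conditions imply that $Q^*_\omega(s,\cdot)$ has gap $1$ and the same maximizers as the score. Note that the dimension does not depend on $T$.

\begin{lemma}\label{lem:pack}
Consider a $(G,J,\epsilon)$-scored game of dimension at most $d$. Let $B=\lceil100GJ/\epsilon\rceil$ and $\rho\le1/(2\sqrt d\,B^{2T+1})$. There are $(d,H,\rho,2\epsilon\rho)$-instances $M_\omega$, with $\Scal$, $\Acal$ and $\phi$ independent of $\omega$, such that an episode of $M_\omega$ is an episode of the game with three changes:
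\begin{enumerate}
\item at a position with address $(t,j)$, the agent is shown $u_{t,1}(\omega),\dots,u_{t,j-1}(\omega)$;
\item there are two extra actions, which end the episode with a fixed payment and are never optimal;
\item all payments pass through a fixed increasing affine map.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. Applied to a combination lock with one secret per level, the lemma already gives the sample complexity for long horizons. This is also proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:lock}
If $d\ge18$, $K\ge64d$ and $H\ge\log(1/\delta)/\log K$, then $\SC(d,H,\rho,\delta)=\Theta(d\log(1/\delta)/\log K)$.
\end{proposition}

\paragraph{Nesting the secrets.}
A combination lock has only $H$ secrets, so it cannot give more than $dH$. To go further, we arrange exponentially many secrets in a shallow tree. Each node is a room with $q$ doors in a row, and each door has a password. The value of a wrong guess depends on the password, and a few such values would reveal it. We therefore lock this value in a child room, where it can be collected only by passing $q$ more doors.

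An agent who fails in the child room must learn nothing about the locked value. A low-dimensional linear function cannot vanish on every wrong guess, but it can be a factor $\beta$ smaller there. After $\ell$ failures the locked value is below the approximation error, and we discard it. The gap comes from a separate term, which does not shrink and depends only on the password of the current door. That term becomes the locked value of the next room down. As a result, the agent has to traverse the whole tree in depth-first order.

\paragraph{The game.}
The parameters are integers $q,N\ge2$ and $D,\ell,m\ge1$, a number $\beta\in(0,1)$, weights $1\le\sigma_0\le\dots\le\sigma_D$, a set of passwords $\Wcal\subseteq\{\pm1\}^m$, and a similarity $g$ with $g(w,w)=1$. For each $b$, the function $g(b,\cdot)$ is affine and $\|g(b,\cdot)\|_1=1$. In this section we take
\begin{equation}\label{eq:many}
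g(b,w)=\frac{b^\top w}{m},\qquad |g(b,w)|\le\beta\text{ for distinct }b,w\in\Wcal,\qquad \sigma_t=4,\qquad \ell\beta\le\frac18.
\end{equation}

The \emph{rooms} of depth $t$ are the strings $p\in[q]^t$, for $0\le t\le D$. Rooms of depth $D$ are \emph{leaves}. The secret consists of a password $w_p\in\Wcal$ for every room other than the root and a key $\kappa_p\in[N]$ for every leaf. For the root, let $w_p$ be the all-ones vector.

The agent enters a room $p$ with an amount of \emph{cash} $c$ and an affine function $Y$, its \emph{claim}. We write $y=Y(w_p)$. Every episode starts in the root with $c=0$ and $Y=0$.

A room $p$ of depth $t<D$ has doors $p1,\dots,pq$, to be passed in this order. Door $pi$ has password $w_{pi}$, and we write $w$ for the password of the current door. The game keeps two affine functions $Z,\mu$ and a count $\nu$ of failures. On entering the room, $Z\equiv0$, $\mu\equiv1$ and $\nu=0$. In one \emph{round}, the agent makes a guess $b\in\Wcal$, and the following happens.
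\begin{enumerate}
\item Let $\lambda_b$ be the point of $[-\beta^\nu,\beta^\nu]$ nearest to $\mu(b)$. Set
\[
c\leftarrow c-\sigma_t,\qquad Z\leftarrow Z+\sigma_t\,g(b,\cdot),\qquad \mu\leftarrow\lambda_b\,g(b,\cdot).
\]
\item If $|g(b,w)|>\beta$, the guess \emph{passes}. The password $w$ is announced. Set $c\leftarrow c+Z(w)$ and $Z\leftarrow0$, and replace $\mu$ by the constant $\mu(w)$. The agent moves to the next door. If there is none, the episode ends with payment $c+\mu y$.
\item Otherwise the guess \emph{fails}, and $\nu$ increases by one. If $\nu<\ell$, the agent stays at the current door $pi$. If $\nu=\ell$, it \emph{drops} into room $pi$ with cash $c$ and claim $Z$.
\end{enumerate}
In a leaf $p$, the agent names an element of $[N]$. The episode ends with payment $c+y$ if this is $\kappa_p$, and with payment $c-\sigma_D$ otherwise.

There are $T=q^D$ leaves, and an episode has at most $R=D(q+\ell)$ rounds. In this section a guess or a key is a single action, so $R+1$ levels suffice.

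A \emph{position} is a record of the moves, outcomes and announcements so far that can occur under at least one secret. It determines the room, the door and $c,Y,Z,\mu,\nu$. If a position has fewer legal moves than there are actions, the surplus actions are copies of a legal move.

\subsection{The Analysis}

\begin{theorem}\label{thm:many}
Let $k\in[H]$ and $d\ge(200H)^{16}$. For all sufficiently small $\rho$,
\[
\SC(d,H,\rho,\rho/d^k)\ge\tfrac18\,(17k)^{\lfloor(H-1)/(34k)\rfloor}.
\]
\end{theorem}

\begin{proof}
Let $D=\lfloor(H-1)/(34k)\rfloor$. By~\eqref{eq:trivial} we may assume $D\ge1$. Set
\[
q=\ell=17k,\qquad N=2,\qquad m=\lfloor d^{1/4}\rfloor,\qquad \beta=d^{-1/16},\qquad \epsilon=d^{-k}/2.
\]
Then $R+1\le H$, $T\le2^{qD}\le2^H$ and $\ell\beta\le1/8$.

Draw $2^{5H}$ vectors independently and uniformly from $\{\pm1\}^m$. By Hoeffding's inequality, a given pair violates~\eqref{eq:many} with probability at most $2e^{-m\beta^2/2}$, and $m\beta^2\ge d^{1/8}/2\ge20000H^2$. A union bound gives a valid set $\Wcal$ of size $2^{5H}\ge4NTR$. A guess passes only if it equals the password, so Lemma~\ref{lem:hard} below applies.

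Next, $4\ell\beta^\ell=4\ell\beta^kd^{-k}\le\epsilon$. By Lemma~\ref{lem:scored} below, the game is scored with this $\epsilon$, and its dimension is at most $H(m+1)^3+4(m+1)\le16Hd^{3/4}\le d$. Lemma~\ref{lem:pack} gives instances with $\delta=\rho/d^k$, and Lemma~\ref{lem:hard} shows that they need more than $NT/16=T/8$ trajectories.
\end{proof}

\begin{lemma}\label{lem:scored}
If $\ell\sigma_D\beta^\ell\le\epsilon\le1/2$, the game is $(4R\sigma_D,\,N2^{m(q+1)},\,\epsilon)$-scored, with dimension at most $2Dq(m+1)^3+2N(m+1)$.
\end{lemma}

\begin{proof}
Define the \emph{wealth} at the start of a round by
\[
W=c+Z(w)+\mu(w)\,y,
\]
and the wealth on entering a leaf by $W=c+y$. The score of a guess is the wealth after Step~1. In terms of the variables before the round,
\begin{equation}\label{eq:score}
U_\omega(s,b)=c+Z(w)-\sigma_t+g(b,w)\,(\sigma_t+\lambda_by).
\end{equation}
In a leaf, the score of $a$ is its payment $c-\sigma_D+\mathbf 1[a=\kappa_p](\sigma_D+y)$.

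\paragraph{Digits.}
A position in room $p$ has address $(t,j)$, where $t$ is the depth of $p$ and $j$ is its lexicographic rank in $[q]^t$. For $t<D$, the digit lists the products $xx'x''$, where $x$ is an entry of $(1,w_p)$ and $x',x''$ are entries of $(1,w_{pi})$ for some $i\in[q]$. Thus $n_t=q(m+1)^3$. For a leaf, the digit lists the products of an entry of $(1,w_p)$ and an entry of $(1,e_{\kappa_p})$. Thus $n_D\le2N(m+1)$. Unused addresses hold a fixed element of $\Ucal_t$. This gives the stated bounds on $J$ and on the dimension.

Each score is linear in the digit, with coefficients determined by the position and the action. We have $\|\mu\|_1\le1$ and $\|Y\|_1,\|Z\|_1\le\ell\sigma_D$. Also $|c|\le2R\sigma_D$, since each round subtracts $\sigma_t$ and creates one term of $Z$, which is cashed at most once. So the coefficients have $\ell_1$ norm at most $(2R+2\ell+2)\sigma_D\le4R\sigma_D$.

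\paragraph{Condition (G1).}
Fix any position and any secret. The claim $Y$ is a sum of at most $\ell$ functions $4g(b,\cdot)$ with $b\in\Wcal$. By~\eqref{eq:many}, $-1/2\le y\le4\ell$. In a leaf, the right key therefore wins by $4+y\ge7/2$.

Now consider another room. If $\nu=0$, every earlier guess in the room was equal to the announced password, so $\mu\equiv1$ and $\lambda_b=1$. If $\nu\ge1$, then $|\lambda_by|\le4\ell\beta\le1/2$. In both cases $7/2\le4+\lambda_by\le8\ell$ for all $b$. By~\eqref{eq:score}, for $b\ne w$,
\[
U_\omega(s,w)-U_\omega(s,b)\ge7/2-8\ell\beta\ge2.
\]

\paragraph{Condition (G2).}
At positions reachable under $\omega$ we have $|\mu(w)|\le\beta^\nu$. Indeed, after Step~1 we have $|\mu(w)|\le\beta^\nu|g(b,w)|$, and $\nu$ increases only if $|g(b,w)|\le\beta$. Hence $\lambda_w=\mu(w)$ and $U_\omega(s,w)=W$.

Step~2 does not change the wealth, and any payment it makes equals the wealth. Step~3 changes the wealth only in a drop. A drop discards the term $\mu(w)y$, whose absolute value is at most $\beta^\ell\ell\sigma_D\le\epsilon$.

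We now show $V^*_\omega=W$ by backward induction. This is clear in a leaf, where $Q^*_\omega=U_\omega$. Elsewhere, the induction hypothesis and the previous paragraph give $|Q^*_\omega(s,b)-U_\omega(s,b)|\le\epsilon$ for all $b$. The guess $w$ passes, so $Q^*_\omega(s,w)=W$. By (G1) all other guesses are worse. This completes the induction and proves (G2).
\end{proof}

The next lemma uses only the rules of the game and the fact that optimal play guesses each password exactly. It does not use~\eqref{eq:many}.

\begin{lemma}\label{lem:hard}
Suppose each fixed guess passes against a uniform password with probability at most $1/(4NTR)$. Draw $\omega$ uniformly. An algorithm that samples $n\le NT/16$ trajectories from $M_\omega$ returns an optimal policy with probability at most $1/2$.
\end{lemma}

\begin{proof}
Run the returned policy once, as trajectory $n+1$. An optimal policy passes all doors of the root, so it suffices to bound the probability that this trajectory passes door $q$ of the root.

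We compare the true run with a \emph{modified run}. At any time, the \emph{current leaf} is the lexicographically first leaf in which the agent has not yet named the right key. A room is \emph{cleared} if all leaves in its subtree precede the current leaf. If there is no current leaf, all rooms are cleared. The modified run follows the same rules, except that a guess at door $pi$ is declared a failure whenever room $pi$ is not cleared.

\paragraph{What the agent sees in the modified run.}
Let $p$ be a proper ancestor of the current leaf, and let $pi$ be its child on the way to that leaf. The rooms $p1,\dots,p(i-1)$ are cleared, and door $pi$ cannot be passed. So the agent never collects the payment at the end of room $p$. Unless it uses an extra action, it drops into $pi$ or into a cleared room. All descendants of a cleared room are cleared. Hence the agent visits only cleared rooms and rooms on the path to the current leaf.

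It follows that every outcome and announcement depends only on passwords of cleared rooms. A payment in a cleared room depends only on passwords and keys of cleared rooms. A wrong key in the current leaf pays $c-\sigma_D$, which the agent already knows, and a right key clears that leaf. Finally, in room $p$ the agent is shown the digits of the earlier rooms of the same depth. These rooms and their children are cleared, and the digits depend only on their passwords and keys.

We may therefore draw each password at the moment its room is cleared. Likewise, the key of the current leaf is uniform among the values not yet tried there.

\paragraph{Two unlikely events.}
Let $E_1$ be the event that, in the modified run, some guess is declared a failure although it would have passed. There are at most $(n+1)R\le NTR$ guesses, and each guess at the door of an uncleared room is independent of that password. Hence $\Pr[E_1]\le1/4$.

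Let $E_2$ be the event that all rooms are cleared after $n$ trajectories of the modified run. Each trajectory tries at most one key. So on $E_2$, at least half of the $T$ keys are found within $N/8$ attempts each. For a given key this has probability at most $1/8$. By Markov's inequality, $\Pr[E_2]\le1/4$.

If neither event occurs, the two runs coincide. Moreover, room $q$ has the last leaf in its subtree and is not cleared, so trajectory $n+1$ does not pass door $q$.
\end{proof}

\section{Lower Bound for Few Actions}\label{sec:few}

\subsection{Construction}
We keep the rooms and Steps 1--3. In place of~\eqref{eq:many}, we take $m$ divisible by $4$, $N$ a power of two, and
\[
\Wcal=\{\pm1\}^m,\qquad g(b,w)=\frac12+\frac{b^\top w}{2m},\qquad\beta=\frac34,\qquad\sigma_t=4m(4\ell)^t.
\]
Thus $g(b,w)$ is the fraction of coordinates on which $b$ and $w$ agree.

A guess now takes $m$ moves. Each move picks a coordinate that is not yet set and gives it a sign. If the previous round was a failure at the same door with guess $b'$, each of the first $m/4$ moves must give its coordinate the sign opposite to that in $b'$. Steps 1--3 are applied once the guess is complete. A key is entered as $\log N$ bits, with no feedback before the last one. The game has $2m$ actions and needs at most $Rm+\log N$ levels.

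\subsection{Analysis}

\begin{theorem}\label{thm:few}
Let $\Lambda$ be an integer larger than some absolute constant, and write $L=\log(1/\rho)$. Suppose
\[
\min\{d,H,L\}\ge\Lambda^5\qquad\text{and}\qquad\max\{d,K,L\}\le2^\Lambda.
\]
Then $\SC(d,H,\rho,\delta)\ge dL/(2^{13}\Lambda^3)$. The hard instances have $32\Lambda+2$ actions.
\end{theorem}

\begin{proof}
Set $q=2$, $m=16\Lambda$, $\ell=\Lambda^2$ and $\epsilon=1/(2K)$. Let $T=2^D$ be the largest power of two not exceeding $L/\Lambda^2$, and let $N$ be the largest power of two not exceeding $d/(8m)$. Then $D\le\Lambda$, $R\le2\Lambda^3$, $NT\le4^\Lambda$ and $\log\sigma_D=O(\Lambda\log\Lambda)$. For large $\Lambda$, the following hold.
\begin{enumerate}
\item The game needs $Rm+\log N=O(\Lambda^4)\le H$ levels.
\item We have $\ell\sigma_D\beta^\ell=2^{-\Omega(\Lambda^2)}\le\epsilon$. By Lemma~\ref{lem:scored2} below, the game is scored, with dimension at most $O(\Lambda^4)+d/2\le d$.
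\item The base in Lemma~\ref{lem:pack} satisfies $\log B=O(\Lambda\log\Lambda)$. So $\log(2\sqrt d\,B^{2T+1})\le T\Lambda^2\le L$, and that lemma gives $(d,H,\rho,\delta)$-instances.
\item By Hoeffding's inequality, a fixed guess passes with probability at most $e^{-m/8}=e^{-2\Lambda}\le1/(4NTR)$.
\end{enumerate}
By Lemma~\ref{lem:hard}, more than $NT/16\ge dL/(2^{13}\Lambda^3)$ trajectories are needed.
\end{proof}

\begin{lemma}\label{lem:scored2}
Lemma~\ref{lem:scored} also holds for the game of this section. Optimal play from the initial position guesses each password exactly.
\end{lemma}

\begin{proof}
We first check that $\lambda_b=\mu(b)$ for every legal complete guess $b$. In the first round at a door, $\mu$ is a constant with $|\mu|\le\beta^\nu$. After a failed guess $b'$, we have $\mu=\lambda g(b',\cdot)$ with $|\lambda|\le\beta^{\nu-1}$, and the forced moves give $g(b',b)\le\beta$. In both cases $|\mu(b)|\le\beta^\nu$.

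For a partial guess $b$, let $\tilde b$ be its completion by the coordinates of $w$, and put
\[
W(b)=c+Z(w)-\sigma_t+g(\tilde b,w)\big(\sigma_t+\mu(\tilde b)\,y\big).
\]
For the empty guess this is the wealth at the start of the round. For a complete guess it is the wealth after Step~1. In a leaf, for a partial key $\gamma$, put
\[
W(\gamma)=c-\sigma_D+\mathbf 1[\gamma\text{ is a prefix of }\kappa_p]\,(\sigma_D+y).
\]
The score of a move is the value of $W$ at the resulting partial guess or partial key.

\paragraph{Digits.}
An unset coordinate contributes the constant $1/m$ to $g(\tilde b,w)$. Hence $g(\tilde b,w)$ and $\mu(\tilde b)$ are both affine functions of $w$, with coefficients of $\ell_1$ norm at most one. So the digits of Lemma~\ref{lem:scored} still serve for $t<D$. In a leaf, we replace $(1,e_{\kappa_p})$ by the $2N-1$ prefix indicators of $\kappa_p$. The bounds on $G$, $J$ and the dimension are unchanged.

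\paragraph{Condition (G1).}
Fix any position and any secret. We have $|y|\le\sigma_t/4$: at the root $y=0$, and elsewhere $|y|\le\ell\sigma_{t-1}$. In a leaf, the two moves therefore either tie or differ by $\sigma_D+y\ge2$.

In another room, call a move \emph{right} if its sign agrees with $w$. A right move leaves $\tilde b$ and $W$ unchanged. A wrong move flips one coordinate of $\tilde b$. This lowers $g(\tilde b,w)$ by $1/m$ and changes $g(\tilde b,w)\mu(\tilde b)$ by at most $2/m$. So it lowers $W$ by at least
\[
(\sigma_t-2|y|)/m\ge\sigma_t/(2m)\ge2.
\]
This proves (G1) when some right move is legal. Otherwise the move is one of the first $m/4$ after a failed guess $b'$, and $w$ agrees with $b'$ on all unset coordinates. Every legal move then lowers both $g(\tilde b,w)$ and $g(b',\tilde b)$ by $1/m$, so all scores are equal.

\paragraph{Condition (G2).}
At a position reachable under $\omega$, a right move is always legal. Indeed, a failed guess $b'$ differs from $w$ in at least $m/4$ coordinates, and fewer than $m/4$ coordinates are set before each forced move. In particular, the guess can always be completed legally to $\tilde b$.

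Let $W'(b)$ be the wealth, or the payment, after Steps 1--3 are applied to $\tilde b$. It depends on $b$ only through $\tilde b$. It differs from $W(b)$ only if $\tilde b$ causes a drop, and then by at most $\beta^\ell|y|\le\epsilon$. For the empty guess, $\tilde b=w$ passes, so $W'=W$. Right moves preserve $W'$, and wrong moves lower it by at least $2-2\epsilon>0$.

In a leaf, $Q^*_\omega=U_\omega$ and $V^*_\omega=W$. Backward induction now shows that in the other rooms $V^*_\omega=W'$, and that $Q^*_\omega(s,a)$ is the value of $W'$ at the resulting partial guess. This proves (G2), and shows that the optimal moves are exactly the right ones.
\end{proof}

\section{Matching Algorithms}\label{sec:upper}

Both algorithms rest on the following standard fact (cf.~\cite{ak,bmv}).

\begin{lemma}\label{lem:exchange}
Let $x_1,\dots,x_{2d}$ span a subspace $E\subseteq\mathbb R^d$, and regard $C=\sum_ix_ix_i^\top$ as an operator on $E$. Let $x\in E$ and $\tau=x^\top C^{-1}x$.
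\begin{enumerate}
\item We can write $x=\sum_i\alpha_ix_i$ with $\|\alpha\|_1\le\sqrt{2d\tau}$.
\item Adding $x$ and deleting a suitable one of the $2d+1$ vectors multiplies $\det C$ by more than $(1+\tau)/2$.
\end{enumerate}
Hence every finite nonempty set in $\mathbb R^d$ has a \emph{spanner}: a list of $2d$ of its elements, repetitions allowed, that represents every element with $\|\alpha\|_1\le\sqrt{2d}$.
\end{lemma}

\begin{proof}
Take $\alpha_i=x_i^\top C^{-1}x$, so that $\|\alpha\|_2^2=\tau$. Adding $x$ multiplies the determinant by $1+\tau$. Deleting a vector $z$ then multiplies it by $1-z^\top(C+xx^\top)^{-1}z$. These $2d+1$ quadratic forms sum to $\dim E\le d$, so one of them is below $1/2$. Finally, a list that maximizes the determinant on the span of the set has $\tau\le1$ for every element.
\end{proof}

\begin{remark}\label{rmk:gen}
Suppose the agent has a generative model and $K>2+2\sqrt{2d}$. For $h=H,\dots,1$, take a spanner of the features of $\Scal_h\times\Acal$, and roll out from each of its pairs with the optimal policy already found for the later levels. This determines $Q^*$ on level $h$ to within $(1+\sqrt{2d})\delta<\rho/2$. So $2dH$ rollouts suffice for every $\rho$. This is the argument of~\cite[Theorem C.1]{dkwy}.
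\end{remark}

\subsection{A Bound Logarithmic in the Gap}

\begin{theorem}\label{thm:log}
If $K\ge16\sqrt d$, then
\[
\SC(d,H,\rho,\delta)\le1+\frac{d\log(1/\delta)}{\log\big(K/(8\sqrt d)\big)}=O\big(d\log(2d/\rho)\big).
\]
\end{theorem}

\begin{proof}
Keep $2d$ labeled vectors $(x_i,y_i)$ with $|y_i-\theta^\top x_i|\le\delta$. Start with two copies of $(\delta e_j,0)$ for each $j\in[d]$. Let $C=\sum_ix_ix_i^\top$. Call $(s,a)$ \emph{known} if $\phi(s,a)^\top C^{-1}\phi(s,a)\le K^2/(32d)$. By Lemma~\ref{lem:exchange}, the estimate $\sum_i\alpha_iy_i$ for a known pair is within $\delta+\rho/4<\rho/2$ of $Q^*(s,a)$.

In each episode, play an unknown action at every state that has one. At the other states, play an action with the largest estimate, which is optimal. If the trajectory contains no unknown pair, it is optimal and we stop. Otherwise, the reward collected from the last unknown pair onward equals the $Q^*$-value of that pair. Add its feature with this label, and delete a vector as in Lemma~\ref{lem:exchange}.

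Each such update multiplies $\det C$ by more than $K^2/(64d)$. The determinant starts at $(2\delta^2)^d$. It never exceeds $2^d$, because the trace of $C$ is at most $2d$. The bound follows.
\end{proof}

\subsection{A Bound Independent of the Gap}

\begin{theorem}\label{thm:free}
If $k\in[H]$ and $K\ge2(4\sqrt d)^k$, then $\SC(d,H,\rho,\delta)\le4dH^2(ek)^{H/k}$.
\end{theorem}

\begin{proof}
The procedure $\mathsf{Solve}(X,h)$ takes a set $X\subseteq\Scal_h$ of at most $2d$ states that the agent knows how to reach. For each $s\in X$ it returns $V^*(s)$ and an optimal action sequence from $s$. For $h=H+1$ it returns the value $0$. Otherwise let $h'=\min\{h+k,H+1\}$ and $X_h=X$, and proceed as follows.
\begin{enumerate}
\item For $j=h,\dots,h'-1$, take a spanner of the features of $X_j\times\Acal$. Sample one trajectory through each of its pairs, and let $X_{j+1}$ be the set of their successors.
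\item Call $\mathsf{Solve}(X_{h'},h')$, and let $\hat V$ on $X_{h'}$ be the returned values.
\item For $j=h'-1,\dots,h$ and $(s,a)\in X_j\times\Acal$, write $\phi(s,a)=\sum_i\alpha_i\phi(s^i,a^i)$ in the spanner of level $j$. Set
\[
\hat Q(s,a)=\sum_i\alpha_i\big(r(s^i,a^i)+\hat V(P(s^i,a^i))\big),\qquad\hat V(s)=\max_a\hat Q(s,a).
\]
\item At each $s\in X$, play an action maximizing $\hat Q(s,\cdot)$. Call $\mathsf{Solve}$ on the set of successors at level $h+1$. Prepend the actions played, and add their rewards, to the results.
\end{enumerate}

Let $\eta_j$ be the largest error of $\hat Q$ on $X_j\times\Acal$, with $\eta_{h'}=0$. Then $\eta_j\le\delta+\sqrt{2d}\,(\delta+\eta_{j+1})$, so $\eta_j+\delta\le4\sqrt d\,(\eta_{j+1}+\delta)$. Hence $\eta_h<(4\sqrt d)^k\delta\le\rho/2$, and the actions in Step~4 are optimal. Correctness follows by backward induction on $h$.

Each call samples at most $2d(k+1)\le4dH$ trajectories itself. Starting from $\mathsf{Solve}(\{s_1\},1)$, a call at a level in $[H]$ is determined by that level and by the set of levels at which its chain of ancestors recursed through Step~2. This set has at most $H/k$ elements. So there are at most $H\sum_{i\le H/k}\binom Hi\le H(ek)^{H/k}$ such calls.
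\end{proof}

For $d\ge64$, the ratio $K=d^k$ meets the hypothesis of Theorem~\ref{thm:free}. This gives the upper bound in Theorem~\ref{thm:inf2}. The lower bound follows from Theorem~\ref{thm:many} and~\eqref{eq:trivial} if $H>34k$. If $H\le34k$, then $\frac Hk\log2k=O(\log d)$, and~\eqref{eq:trivial} alone suffices.

\section{Conclusion}\label{sec:conclusion}

We showed that the factor $\log(1/\rho)$ in the sample complexity of agnostic linear $Q$-learning is necessary, even when it is exponentially larger than the dimension and the horizon. We also determined the best gap-independent bound up to a constant in the exponent. Our few-action lower bound uses a number of actions that grows logarithmically with the bound. We do not know whether a strongly polynomial bound is possible for a constant number of actions.

\begin{thebibliography}{99}
\bibitem{wen} Z.~Wen and B.~Van Roy. Efficient exploration and value function generalization in deterministic systems. In \emph{NIPS}, 2013.
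\bibitem{dlmw} S.~S. Du, J.~D. Lee, G.~Mahajan, and R.~Wang. Agnostic $Q$-learning with function approximation in deterministic systems: Tight bounds on approximation error and sample complexity. arXiv preprint, February 2020.
\bibitem{dkwy} S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.
\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.
\bibitem{was} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021.
\bibitem{wsg} G.~Weisz, C.~Szepesv\'ari, and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In \emph{ALT}, 2022.
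\bibitem{wwk} Y.~Wang, R.~Wang, and S.~M. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. In \emph{NeurIPS}, 2021.
\bibitem{li} G.~Li, Y.~Chen, Y.~Chi, Y.~Gu, and Y.~Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. In \emph{NeurIPS}, 2021.
\bibitem{yin} D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c, and C.~Szepesv\'ari. Efficient local planning with linear function approximation. arXiv:2108.05533, 2021.
\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10(8), 1998.
\bibitem{cqrz} F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.
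\bibitem{bmv} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric spanners and applications. In \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Extension to Stochastic Rewards}

In this section we drop the normalization of rewards, features and parameters, and measure everything on the scale of the noise.

\begin{proposition}\label{prop:noise}
For large $H$ and $d=(200H)^{16}$, there is a family of MDPs with deterministic transitions and Gaussian rewards of variance one such that:
\begin{enumerate}
\item $Q^*$ is exactly linear in known $d$-dimensional features;
\item the gap is at least $1/2$, and $|Q^*|=O(H)$ at all reachable states;
\item finding an optimal policy with probability $2/3$ takes $H^{\Omega(\sqrt H)}$ trajectories.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the game in the proof of Theorem~\ref{thm:many} with $k=\lceil\sqrt H\rceil$. Then $T=H^{\Omega(\sqrt H)}$, $T\le(17k)^k\le d^k$ and $\epsilon=d^{-k}/2$. Consider the unnormalized system and the linear function $f$ from the proof of Lemma~\ref{lem:pack}, with $f=0$ once the episode has ended. Keep the transitions, and give $(s,a)$ the mean reward
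\[
f(s,a)-\max_{a'}f(P(s,a),a').
\]
By the Bellman equations, the new optimal $Q$-function is $f$. At reachable states $|f|\le G+3=O(H)$.

In the old system, every state other than the dummy states has a unique optimal action up to copies, and it wins by at least $1$. Since $f$ is within $2\epsilon$ of the old optimal $Q$-function, the optimal actions are unchanged and the gap is at least $1-4\epsilon\ge1/2$.

The new mean rewards differ from the old rewards by at most $4\epsilon$. Compare $n\le T/8$ trajectories of the new MDP with $n$ trajectories of the old system to which the agent adds its own Gaussian noise. The Kullback--Leibler divergence is at most $8nH\epsilon^2\le H/(4d^k)\le1/100$. By Pinsker's inequality and Lemma~\ref{lem:hard}, the success probability is at most $1/2+1/10<2/3$.
\end{proof}

\section{Proofs for Section~\ref{sec:many}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
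We first build an unnormalized system with gap $1$ and approximation error $2\epsilon$.

\paragraph{Parameter and features.}
For each $t$, fix an injection $\iota:\Ucal_t\to\{0,\dots,J-1\}$. Let $\vartheta\in\mathbb R^d$ consist of a first coordinate equal to $1$, the blocks
\[
\vartheta_t=\sum_{j=1}^TB^{-j}u_{t,j}(\omega),\qquad\zeta_t=\sum_{j=1}^TB^{-2j}\iota(u_{t,j}(\omega))\qquad(0\le t\le D),
\]
and zeros. Then $\|\vartheta\|_\infty\le1$.

A state is a pair $(s,v)$, where $s$ is a position with some address $(t,j)$ and $v\in\Ucal_t^{j-1}$. It is \emph{honest} if $v_i=u_{t,i}(\omega)$ for all $i<j$. In all our games the initial position has $j=1$, which we assume here, so the initial state does not depend on $\omega$. Define
\[
\xi=B^j\vartheta_t-\sum_{i<j}B^{j-i}v_i,\qquad\chi=B^{2j}\zeta_t-\sum_{i<j}B^{2(j-i)}\iota(v_i).
\]
For an action $a$ of the game and for the two extra actions $\pm$, let
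\[
f((s,v),a)=\psi(s,a)^\top\xi,\qquad f((s,v),\pm)=-(G+2)\pm\epsilon\chi/J.
\]
Then $f=\vartheta^\top\varphi$, where the vector $\varphi$ depends only on the state and the action. With $F=B^{2T+1}$, we have $\|\varphi\|_1\le\max\{2GB^T,\,G+2+B^{2T}\}\le F-1$.

\paragraph{Honest states.}
Here $\|\xi-u_{t,j}(\omega)\|_\infty\le1/(B-1)\le\epsilon/G$ and $0\le\chi\le J$. So $f$ is within $\epsilon$ of $U_\omega$ on the actions of the game, and within $\epsilon$ of $-(G+2)$ on the extra actions.

Let the extra actions end the episode with payment $-(G+2)$. If $s$ is reachable under $\omega$, let the other actions follow the game, always moving to honest states. If it is not, let each action $a$ of the game end the episode with payment $U_\omega(s,a)$.

Scores are at least $-G$, so the extra actions are suboptimal by at least $1$ and do not affect the optimal values. By (G1) and (G2), honest states have gap $1$ and approximation error at most $2\epsilon$.

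\paragraph{Other states.}
These are unreachable, but the gap condition must hold there too. Let every action end the episode with payment $f$, so that the approximation error is zero. Suppose the first incorrect entry of $v$ has index $j-z$, where $z\ge1$. Summing geometric series gives
\[
\|\xi\|_\infty\le4B^z,\qquad|\chi|\ge B^{2z}\Big(1-\frac J{B^2-1}\Big)\ge\frac{B^{2z}}2.
\]
So the actions of the game pay at most $4GB^z$. One extra action has a negative payment, and the other pays at least
\[
\frac{\epsilon B^{2z}}{2J}-G-2\ge50GB^z-G-2\ge4GB^z+1.
\]
Hence these states also have gap $1$.

\paragraph{Normalization.}
After its payment, an episode continues to level $H$ through dummy states with zero rewards and zero features. Every path from any other state receives exactly one payment $x$, and $|x|\le F$. Replace this payment by $\rho(F+x)\in[0,1]$, and at these states set
\[
\phi=\frac{Fe_1+\varphi}{2F},\qquad\theta=2\rho F\vartheta.
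\]
Then $\|\phi\|_2\le1$, $\|\theta\|_2\le2\rho F\sqrt d\le1$ and $\theta^\top\phi=\rho(F+f)$. So the system has gap $\rho$ and approximation error at most $2\epsilon\rho$. Before its payment an episode visits only honest states, which gives the description in the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lock}]
The upper bound follows from Theorem~\ref{thm:log}, since $K/(8\sqrt d)\ge\sqrt K$.

For the lower bound, let $T=\lfloor\log(1/\rho)/(10\log K)\rfloor\le H$. Since $\log(1/\delta)/\log K=O(T+1)$, by~\eqref{eq:trivial} we may assume $T\ge1$. Let $N=d-2$, and draw independent uniform keys $\kappa_1,\dots,\kappa_T\in[N]$. At level $j$ the agent names a key. A wrong key ends the episode with payment $0$, and $T$ right keys earn the payment $2$.

Give level $j$ the address $(0,j)$, the digit $e_{\kappa_j}$ and the scores $2\cdot\mathbf 1[a=\kappa_j]$. This game is $(2,N,1/(2K))$-scored and has dimension $d$. We have $B\le K^3$ and $2\sqrt d\,B^{2T+1}\le K^{10T}\le1/\rho$, so Lemma~\ref{lem:pack} applies. The agent is shown only keys that it has already found.

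Count a run of the returned policy as a last trajectory. An algorithm that succeeds with $n\le NT/32$ trajectories then finds all keys with at most $n$ wrong answers. So it finds at least half of them after at most $N/16$ wrong answers each. For a given key this has probability at most $1/16+1/N\le1/8$. By Markov's inequality, the algorithm succeeds with probability at most $1/4$.
\end{proof}

\end{document}
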